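\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\TT{\mathcal{T}}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title[Risk-Averse Bayesian House Selling]{Risk-Averse Bayesian House Selling: An Approximation Scheme for DARA Utilities and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation of stopping rules under partial observation when the decision maker is risk averse and errors are measured in money. For the Bayesian house selling problem with finite time horizon, finitely many offers in $[0,R]$ and a finitely supported prior we give a randomized polynomial-time approximation scheme. It works for every concave utility function with decreasing absolute risk aversion (DARA): a subsidy of $\varepsilon R$ makes the computed rule as good as the optimal one, and the bound on the number of arithmetic operations does not depend on the utility function. For exponential utility we obtain the optimal certainty equivalent up to $\varepsilon R$, uniformly in the risk aversion, whereas an error of $R^{1-\zeta}$ is NP-hard to achieve for every $\zeta>0$. If the unknown parameter is replaced by a finite hidden Markov chain, then under exponential utility every error $\varepsilon R$ with $\varepsilon<1/2$ is NP-hard to achieve for a finite horizon, and the problem is PSPACE-complete for an infinite horizon.
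\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} optimal stopping, certainty equivalent, decreasing absolute risk aversion, Bayes regret, approximation scheme, computational complexity

\noindent\textsc{AMS subject classifications:} Primary 62L15, Secondary 90C40, 68W25, 68Q17
}

\section{Introduction}
A decision maker with utility function $U$ values a random reward $Z$ at its certainty equivalent $\rho_U(Z)=U^{-1}(\EE U(Z))$. B\"auerle and Rieder \cite{br} showed how to maximize this quantity over the stopping times of a partially observable Markov process. Their main example is the Bayesian house selling problem. Offers $X_1,\ldots,X_N$ are independent and identically distributed given an unknown parameter with prior $Q_0$, each period costs $c$, and one looks for
\begin{equation}\label{eq:J}
J:=\max_{1\le\tau\le N}\EE\, U(X_\tau-c\tau),\qquad x^*:=U^{-1}(J).
\end{equation}
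The number $x^*$ is the {\em reservation level} of a seller with belief $Q_0$ and $N$ offers still to come. Risk-neutral versions go back to \cite{ro,ta}, and the version with known distribution is treated in \cite{mu}. The recursion of \cite{br} runs over posterior distributions, of which there are in general exponentially many. That paper closes with the assessment that risk sensitivity makes computations harder, but that they remain feasible for exponential utility. We ask to what extent this is true when there is no low-dimensional sufficient statistic.

Two approximation schemes are closest to our work. Chen and Goldberg \cite{cg} solve general stopping problems with rewards in $[0,1]$ up to an additive error $\varepsilon$, in polynomial time for fixed $\varepsilon$. They name relative errors in minimization problems as a direction for further research. AmaniHamedani et al.\ \cite{aa} obtain a $(1-\varepsilon)$-approximation in polynomial time for the risk-neutral Bayesian problem with a finite prior and without cost. They need only slightly more time for correlated offers, given suitable oracles. Applied to utilities, such guarantees say little about money. For $U(x)=-e^{\gamma x}$ with $\gamma<0$, the whole interval $[R/2,R]$ accounts for a fraction of at most $e^{\gamma R/2}$ of the variation of $U$ on $[0,R]$. Thus an accuracy which is exponentially small in $|\gamma|R$ is needed. The reason is that the choices of a risk-averse seller are governed by rare runs of bad offers.

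We show that this exponential dependence can be avoided. Suppose that the horizon is finite, that there are finitely many offers in $[0,R]$ and finitely many parameters, and that $U$ is concave with {\em decreasing absolute risk aversion} (DARA). For fixed $\varepsilon$, our main result gives with high probability and in polynomial time a stopping rule with
\[
\EE\,U(X_\tau-c\tau+\varepsilon R)\ge J .
\]
The bound on the number of arithmetic operations does not depend on $U$, $c$ or $R$. For exponential utility the algorithm also returns $x^*$ up to $\varepsilon R$. For $U(x)=-2^{-x}$ we show further that neither the accuracy nor the model can be pushed much further. An error of $R^{1-\zeta}$ in $x^*$ is NP-hard to achieve, even under the total positivity assumption of \cite[Section 4.1]{br}. In the general model of \cite{br}, with a finite hidden Markov chain, no nontrivial approximation is possible: the problem is NP-hard for a finite horizon and PSPACE-complete for an infinite horizon. Hardness is classical for {\em controlled} partially observable processes \cite{pt,lgm}, and it is known for certain questions about likelihood ratios in hidden Markov models \cite{dk}. Here the only decision is when to stop, and the risk-neutral problem can be approximated by \cite{cg}.

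The algorithm rests on a structural property. Compared with a seller who knows the parameter, the Bayesian seller pays a `rent' for each rejection and a `price' for the final acceptance. We show that under DARA the price of accepting a given amount is a supermartingale as long as no better offer arrives. With $m$ price levels this leads to an explicit rule whose regret is at most $m^2$ times the minimal one. The rule is a nested form of the break-even strategy for ski rental \cite{kmrs}, a problem which was linked to correlated search with recall in \cite{ch}. We also use the view of stopping as a minimum cut problem from \cite{cg}, and nested Monte Carlo estimation of bounded depth as in \cite{cg,aa}.

The plan of the paper is as follows. Section \ref{sec:reg} introduces the regret and proves the supermartingale property. Section \ref{sec:be} treats the break-even rule. Section \ref{sec:ptas} contains the approximation scheme and the lower bound for house selling. In Section \ref{sec:hmm} we turn to hidden Markov chains with finite and infinite time horizon.

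\section{Certainty Equivalents and Regret}\label{sec:reg}
Throughout, increasing and decreasing are meant in the weak sense. We call $U:\RR\to\RR$ a {\em DARA utility} if it is concave and continuously differentiable, $U'>0$, and $\ln U'$ is convex. For smooth $U$ the last condition says that $-U''/U'$ is decreasing. Linear and concave exponential utilities are included. For $e\ge0$ the ratio $U'(x+e)/U'(x)$ is increasing, so $U(\cdot+e)$ is a convex function of $U$. Jensen's inequality gives the well-known estimate (see \cite{pr})
\begin{equation}\label{eq:dara}
\rho_U(Z+e)\ge\rho_U(Z)+e,\qquad e\ge0,
\end{equation}
for bounded $Z$. We fix a cost $c\ge0$ and write $U_t(x):=U(x-ct)$.

Let the offers take values in a finite set $E\subset[0,R]$ with probabilities $q(x|\theta)$, where $\theta$ lies in a set $\Theta$ with $K$ elements. We allow that accepting $x$ yields a reward $g(x)$, where $g$ takes $m$ values $g_1<\ldots<g_m$ in $[0,R]$. The offer $x$ has {\em level} $\ell(x)=j$ if $g(x)=g_j$. The seller observes $x$ itself. Later $g$ will be a rounding of the offers, which leaves their information intact.

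For a seller who knows $\theta$, the value of rejecting at time $t$ is given by
\[
d_N(\theta):=-\infty,\qquad d_t(\theta):=\EE_\theta\max\big\{U_{t+1}(g(X_1)),\,d_{t+1}(\theta)\big\}.
\]
With $I:=\sum_\theta Q_0(\theta)d_0(\theta)$ we define the {\em regret} of a stopping time and the minimal regret by
\[
\Reg(\tau):=I-\EE\,U_\tau(g(X_\tau)),\qquad D:=\min_{1\le\tau\le N}\Reg(\tau).
\]
The losses from accepting and, for $t<N$, from rejecting an offer of level $j$ are
\[
a_t(j,\theta):=\big(d_t(\theta)-U_t(g_j)\big)^+,\qquad r_t(j,\theta):=\big(U_t(g_j)-d_t(\theta)\big)^+ .
\]

\begin{theorem}\label{th:super}
\begin{itemize}
\item[a)] For every stopping time $1\le\tau\le N$ it holds that
\[
\Reg(\tau)=\EE\Big[\sum_{t=1}^{\tau-1}r_t(\ell(X_t),\theta)+a_\tau(\ell(X_\tau),\theta)\Big].
\]
\item[b)] If $U$ is a DARA utility, then for all $j$, $\theta$ and $t<N$
\[
\PP_\theta(\ell(X_1)\le j)\,a_{t+1}(j,\theta)\le a_t(j,\theta).
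\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\theta$ and omit it from $d_t$, $a_t$ and $r_t$.

a) Put $M_t:=\max\{U_t(g(X_t)),d_t\}$. Then $\EE_\theta M_1=d_0$ and
\[
\EE_\theta[M_{t+1}|X_1,\ldots,X_t]=d_t=M_t-r_t(\ell(X_t)).
\]
Since $U_\tau(g(X_\tau))=M_\tau-a_\tau(\ell(X_\tau))$, the claim follows by optional sampling.

b) We may assume that $d_{t+1}>U_{t+1}(g_j)$. Put $Z:=\max\{g(X_1),g_j\}$. We first show that
\begin{equation}\label{eq:osla}
\EE_\theta U_{t+1}(Z)>U_t(g_j).
\end{equation}
Otherwise \eqref{eq:dara} gives $\EE_\theta U_{s+1}(Z)\le U_s(g_j)$ for all $s\ge t$. For such $s$, the inequality $d_{s+1}\le U_{s+1}(g_j)$ then implies $d_s\le\EE_\theta U_{s+1}(Z)\le U_s(g_j)$. Starting from $d_N=-\infty$ we arrive at $d_{t+1}\le U_{t+1}(g_j)$, a contradiction. Next, by distinguishing the cases $\ell(X_1)\le j$ and $\ell(X_1)>j$ we see that
\[
\max\{U_{t+1}(g(X_1)),d_{t+1}\}\ge U_{t+1}(Z)+a_{t+1}(j)1_{[\ell(X_1)\le j]}.
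\]
Taking expectations and using \eqref{eq:osla} yields the statement.
\end{proof}

We now pass to the tree $\TT$ of all words $w=x_1\ldots x_t$ over $E$ of length $|w|=t\in\{1,\ldots,N-1\}$. The level $\ell(w)$ is the level of the last letter. Every word counts as a prefix of itself, and $T_w$ is the set of words in $\TT$ with prefix $w$. For $B\subset\TT$ and a function $y$ on $\TT$ we write $\overline B:=\bigcup_{w\in B}T_w$ and $y(B):=\sum_{w\in B}y(w)$. With $p_\theta(w):=Q_0(\theta)\prod_{s\le t}q(x_s|\theta)$ define
\[
A_j^\theta(w):=p_\theta(w)a_t(j,\theta),\qquad r^\theta(w):=p_\theta(w)r_t(\ell(w),\theta).
\]
Let $A_j$ and $r$ be the sums over $\theta$ and put $A(w):=A_{\ell(w)}(w)$. All functions on $\TT$ are nonnegative and are extended by zero to words of length $N$. From $d_t\le U_t(g_m)$ and Theorem \ref{th:super} b) we obtain
\begin{equation}\label{eq:P}
A_1\ge\ldots\ge A_m=0,\qquad \sum_{x:\,\ell(x)\le j}A_j(wx)\le A_j(w).
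\end{equation}

For an arbitrary function $y$ on $\TT$ let
\begin{equation}\label{eq:cut}
D(y):=\min_{B\subset\TT}\big\{A(B)+y(\TT\setminus\overline B)\big\}.
\end{equation}
It suffices to consider antichains $B$, and these are the stopping sets of stopping times. Hence $D=D(r)$ by Theorem \ref{th:super} a). By dynamic programming $D(y)=\sum_{x\in E}F_y(x)$, where
\[
F_y(w):=\min\Big\{A(w),\;y(w)+\sum_{x\in E}F_y(wx)\Big\}.
\]
Lower bounds come from the easy half of the duality between cuts and flows. If $z\le y$ and $C\ge1$, then backward induction shows that
\begin{equation}\label{eq:flow}
z(T_v)\le CA(v)\ \text{ for all }v\in T_w\quad\Longrightarrow\quad z(T_w)\le CF_y(w).
\end{equation}
In particular $z(\TT)\le CD(y)$ if the hypothesis holds for all $v\in\TT$.

\section{A Break-Even Rule}\label{sec:be}
The two lemmas of this section use only \eqref{eq:P}. The {\em block} $G_u$ of a word $u$ consists of $u$ and all its extensions in $\TT$ by letters of level less than $\ell(u)$. Blocks of distinct words of the same level are disjoint. We call $u$ a {\em leader} of $v$ if $v\in G_u$, and in this case $G_v\subset G_u$. A word has at most one leader of each level, and leaders of higher level are shorter. Let $H_j(w)$ be the set of words of level $j$ which arise from $w$ by appending zero or more letters of level at most $j$. For $v\in T_w$, consider the last occurrence of the highest level among the positions $|w|,\ldots,|v|$. This gives the partition
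\begin{equation}\label{eq:part}
T_w=\bigcup_{j\ge\ell(w)}\ \bigcup_{u\in H_j(w)}G_u .
\end{equation}

\begin{lemma}\label{le:chain}
\begin{itemize}
\item[a)] If $\Delta:H_j(w)\to\RR_+$ has sum at most $s$ along every chain, then $\sum_{u\in H_j(w)}\Delta(u)A(u)\le sA_j(w)$. In particular $A(B)\le A_j(w)$ for every antichain $B\subset H_j(w)$.
\item[b)] If $z(G_u)\le\Lambda A(u)$ for all $u\in T_w$, then $z(T_w)\le mN\Lambda A(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
For a) we use backward induction on $|w|$ and put $\Delta(w):=0$ if $\ell(w)\ne j$. Apart from possibly $w$, the set $H_j(w)$ is the union of the sets $H_j(wx)$ with $\ell(x)\le j$. Their chain sums are at most $s-\Delta(w)$. By \eqref{eq:P} the total is at most $\Delta(w)A_j(w)+(s-\Delta(w))A_j(w)$. Part b) follows from \eqref{eq:part}, part a) with $\Delta\equiv1$, and $A_j(w)\le A(w)$ for $j\ge\ell(w)$.
\end{proof}

The following procedure {\em thins} a function $y$ with tolerance $\xi\in[0,1/N)$. Let $y_0$ be zero at all words which have a prefix $u$ with $A(u)=0$, and equal to $y$ elsewhere. For $j=1,\ldots,m$ we perform one sweep over the words $u$ of level $j$.
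\begin{itemize}
\item[1.] Put $\alpha(u):=1$ if $A(u)=0$. Otherwise choose any number $\alpha(u)$ with
\begin{equation}\label{eq:alpha}
0\le\alpha(u)-y_{j-1}(G_u)/A(u)\le\xi .
\end{equation}
\item[2.] Let the {\em counter} $S(u)$ be the sum of $\alpha(u')$ over all $u'$ of level $j$ with $u\in H_j(u')$. Thus the counter of level $j$ is reset by every offer of higher level. Put
\[
\Delta(u):=\min\{1,S(u)\}-\min\{1,S(u)-\alpha(u)\}.
\]
\item[3.] Obtain $y_j$ by multiplying $y_{j-1}$ on each of these blocks $G_u$ by $\Delta(u)/\alpha(u)\in[0,1]$, where $0/0:=1$.
\end{itemize}
The result is $z:=y_m\le y$. Let $B$ be the set of minimal words with $S\ge1$.

\begin{lemma}\label{le:thin}
It holds that $z(T_w)\le mA(w)$ for all $w\in\TT$, and
\[
D(y)\le A(B)+y(\TT\setminus\overline B)\le\frac{m}{1-N\xi}\,z(\TT).
\]
\end{lemma}

\begin{proof}
By construction, every $u$ of level $j$ satisfies
\begin{equation}\label{eq:two}
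(\Delta(u)-\xi)^+A(u)\le y_j(G_u)\le\Delta(u)A(u).
\end{equation}
The sum of $\Delta$ along a chain in $H_j(w)$ is at most one, by telescoping. Since $z\le y_j$, the first claim follows from \eqref{eq:part} and Lemma \ref{le:chain} a).

A block whose leader has $S<1$ is not changed in its sweep. Hence $z=y$ outside $\overline B$. Let $B_j$ be the set of words of level $j$ in $B$, and let $L_j$ be the set of words $u$ of level $j$ with $B_j\cap H_j(u)\ne\emptyset$. If $u\in L_j$, then every block of higher level which meets $G_u$ is led by a proper prefix of $u$. This prefix has $S<1$, so $z=y_j$ on $G_u$. For $v\in B_j$, the at most $N$ numbers $\Delta(u)$ with $u\in L_j$ and $v\in H_j(u)$ sum to one. With Lemma \ref{le:chain} a) and \eqref{eq:two} we obtain
\[
(1-N\xi)A(B_j)\le\sum_{u\in L_j}(\Delta(u)-\xi)^+A\big(B_j\cap H_j(u)\big)\le\sum_{u\in L_j}z(G_u)\le z(\TT).
\]
It remains to sum over $j<m$, to note that $A(B_m)=0$, and to add $y(\TT\setminus\overline B)\le z(\TT)$.
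\end{proof}

Take $y=r$ and $\xi=0$. The {\em break-even rule} $\tau_B$ accepts as soon as a counter reaches one, and at time $N$ at the latest.

\begin{theorem}\label{th:be}
For every DARA utility and $m$ price levels, $\Reg(\tau_B)\le m^2D$.
\end{theorem}

\begin{proof}
Lemma \ref{le:thin} and \eqref{eq:flow} give $\Reg(\tau_B)\le mz(\TT)\le m^2D$.
\end{proof}

The constant depends neither on the horizon nor on the prior, the cost or the utility function. So far the prior may even be arbitrary, with integrals in place of the sums over $\theta$.

\begin{example}
Let $m=2$, as for the Bernoulli offers in \cite[Section 4]{br}. Blocks of level one are single words. After each low offer the seller divides the posterior expected loss from rejecting by the posterior expected loss from accepting. She gives up as soon as these ratios add up to one. Her regret is at most four times the minimal one.
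\end{example}

\section{Approximation of the Risk-Sensitive Bayesian House Selling Problem}\label{sec:ptas}
Let $b\ge1$ be such that all nonzero $q(x|\theta)$ are at least $2^{-b}$, and put $n:=K+|E|+N+b$. We count arithmetic operations, comparisons, evaluations of $U$ and $U^{-1}$, and draws of uniform random numbers. The block sums in \eqref{eq:alpha} have exponentially many terms and may be dominated by very unlikely words. Our first task is therefore to find a distribution from which to sample.

\subsection{Sampling the Relevant Histories}
Fix $\delta\in(0,1)$. We round each nonzero $q(x|\theta)$ down to an integer power of $1+\delta/N$ in the definition of $p_\theta$, and leave $a_t$ and $r_t$ unchanged. This preserves \eqref{eq:P}. By \eqref{eq:cut} it changes $D(r)$ by a factor in $[e^{-\delta},1]$. Each $p_\theta$ now takes only $O(bN^2/\delta)$ values. Such a rounding is standard when $K$ is fixed. The next lemma, which refers to the rounded quantities, exploits that only $m+1$ parameters need to be tracked at a time.

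\begin{lemma}\label{le:sample}
There are a function $Y$ on $\TT$ and an explicit number $1\le P\le n^{O(m)}$ with the following properties.
\begin{itemize}
\item[a)] $Y(T_w)\le PA(w)$ for all $w$, and $Y(\TT)\le PD(r)$.
\item[b)] The function $r':=\min\{r,Y\}$ satisfies $D(r')=D(r)$.
\item[c)] With $(n/\delta)^{O(m^2)}$ operations one can compute $Y(w)$ and $Y(T_w)$ and, if $Y(T_w)>0$, draw a word from $T_w$ with probabilities proportional to $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Lambda_j:=(KmN)^j$. For $\sigma=(\theta_0,\ldots,\theta_m)\in\Theta^{m+1}$ let $y_0^\sigma:=r^{\theta_0}$. For $j=1,\ldots,m$ we obtain $y_j^\sigma$ by multiplying $y_{j-1}^\sigma$ on each block $G_u$ of level $j$ by
\[
s^\sigma(u):=\min\big\{1,\;\Lambda_jA_j^{\theta_j}(u)/y_{j-1}^\sigma(G_u)\big\},
\]
with $s^\sigma(u):=1$ if the denominator vanishes. Let $y^\sigma:=y_m^\sigma$ and $Y:=\sum_\sigma y^\sigma$.

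a) We have $y^\sigma\le r$ and $y^\sigma(G_u)\le\Lambda_{\ell(u)}A(u)$. Lemma \ref{le:chain} b) and \eqref{eq:flow} give the claim with $P:=K^{m+1}mN\Lambda_m$.

b) Call $u$ {\em full} if $F_{r'}(u)=A(u)$. We show that every $v$ with $Y(v)<r(v)$ has a full prefix. If $v$ has a leader $u_j$ of level $j$, choose $\theta_j$ such that $A_j^{\theta_j}(u_j)\ge A(u_j)/K$. Otherwise choose $\theta_j$ arbitrarily. Since $Y(v)<\sum_\theta r^\theta(v)$, there is a $\theta_0$ such that the resulting $\sigma$ satisfies $y^\sigma(v)<r^{\theta_0}(v)$. Hence some leader of $v$ has $s^\sigma<1$. Let $u$ be the one of highest level, say $j$. The sweeps after $j$ do not change $G_u$, because the blocks of higher level which meet $G_u$ contain $v$. Therefore
\[
y^\sigma(G_u)=\Lambda_jA_j^{\theta_j}(u)\ge CA(u),\qquad C:=mN\Lambda_{j-1}.
\]
Put $z:=y^\sigma1_{G_u}\le r'$. For a proper extension $u'$ of $u$ we have $z(G_{u'})\le\Lambda_{j-1}A(u')$, since either $\ell(u')<j$ or $z$ vanishes on $T_{u'}$. By Lemma \ref{le:chain} b) and \eqref{eq:flow} it follows that $z(T_{ux})\le CF_{r'}(ux)$ for all $x$. Thus
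\[
r'(u)+\sum_xF_{r'}(ux)\ge z(T_u)/C\ge A(u),
\]
and $u$ is full.

Now $F_{r'}(w)=F_r(w)$ for all $w$ without a full proper prefix, by backward induction. Indeed, if $w$ is full then $A(w)=F_{r'}(w)\le F_r(w)\le A(w)$. If not, then $r'(w)=r(w)$ and the induction hypothesis applies to all $wx$. Words of length one give the claim.

c) Fix $\sigma$ and call $(|w|,\ell(w),p_{\theta_0}(w),\ldots,p_{\theta_m}(w))$ the {\em type} of $w$. The type of $wx$ is determined by $x$ and the type of $w$. By induction on the level, $s^\sigma(u)$ depends only on the type of $u$. Call the list of the types of the leaders of $w$ its {\em state}. There are $(n/\delta)^{O(m^2)}$ states. The state of $wx$ is obtained by deleting the entries of level at most $\ell(x)$ and appending the type of $wx$. Moreover $y_j^\sigma(w)$ is a function of the state, namely $r^{\theta_0}(w)$ times the product of $s^\sigma$ over the leaders of level at most $j$. Backward recursion over the states therefore yields successively the block sums for $j=1,\ldots,m$, and finally all $y^\sigma(T_w)$. To sample, draw $\sigma$ with probability proportional to $y^\sigma(T_w)$ and walk down from $w$. At $v$ we halt or move to $vx$ with probabilities proportional to $y^\sigma(v)$ and $y^\sigma(T_{vx})$.
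\end{proof}

\subsection{Approximation of the Minimal Regret}
In the next two theorems the algorithm draws all its random numbers in advance. They determine an ordinary stopping time $\tau$, and the operation count applies to each decision of $\tau$. Expected utilities are taken with these random numbers held fixed.

\begin{theorem}\label{th:regret}
Let $E$, $\Theta$ and $N$ be finite, let $U$ be a DARA utility, let $g$ take $m$ values, and let $\delta\in(0,1)$. With $(n/\delta)^{O(m^4/\delta^2)}$ operations and with probability at least $1-2^{-n}$ one obtains
\begin{itemize}
\item[a)] a number $\hat D$ with $D\le\hat D\le(1+\delta)D$,
\item[b)] a stopping time $\tau$ with $\Reg(\tau)\le(1+\delta)D$.
\end{itemize}
\end{theorem}

\begin{proof}
a) We work with the rounded quantities and write $\tilde D:=D(r)=D(r')$. As in algorithms for packing problems (see e.g.\ \cite{ln}), we build up a flow in small steps and freeze saturated constraints. Let $k_0:=\lceil4m^2/\delta^2\rceil$ and $f_0:=0$. In round $k=1,\ldots,k_0$ choose numbers $\beta_k(w)$ with
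\begin{equation}\label{eq:beta}
0\le\beta_k(w)-f_{k-1}(T_w)\le\delta A(w).
\end{equation}
Let $B^k$ be the set of minimal words with $\beta_k\ge A$. Thin the function
\[
y^k:=(r'-f_{k-1})1_{\TT\setminus\overline{B^k}}
\]
with tolerance $1/(2N)$, call the result $z^k$, and put $f_k:=f_{k-1}+\frac\delta mz^k$.

Clearly $f_k\le r'$. If $f_{k-1}(T_w)\ge A(w)$, then nothing is added on $T_w$. Otherwise at most $\delta A(w)$ is added, by Lemma \ref{le:thin}. Hence $f_k(T_w)\le(1+\delta)A(w)$ for all $w$, and \eqref{eq:flow} gives $f_{k_0}(\TT)\le(1+\delta)\tilde D$. Consequently there is a round $k$ with
\[
z^k(\TT)\le\frac{2m\tilde D}{\delta k_0}\le\frac{\delta\tilde D}{2m}.
\]
For this round $D(y^k)\le\delta\tilde D$ by Lemma \ref{le:thin}. For $w\in B^k$ we have $(1-\delta)A(w)\le f_{k-1}(T_w)$. Inserting the union of $B^k$ and a minimizer for $y^k$ into \eqref{eq:cut} for $r'$ yields
\[
\tilde D\le A(B^k)+f_{k-1}\big(\TT\setminus\overline{B^k}\big)+D(y^k)\le\frac{f_{k-1}(\TT)}{1-\delta}+\delta\tilde D.
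\]
In total
\begin{equation}\label{eq:sand}
(1-\delta)^2\tilde D\le f_{k_0}(\TT)\le(1+\delta)\tilde D .
\end{equation}

Next we produce the numbers in \eqref{eq:alpha} and \eqref{eq:beta}. There are $k_0(m+1)$ {\em stages}, one for each sweep and one for each $\beta_k$. In every stage we need upper estimates of sums $\varphi(T_w)$, where $0\le\varphi\le Y$ is determined by $w$ and the earlier stages. For \eqref{eq:alpha} the function $\varphi$ vanishes outside $G_w$. If $Y(T_w)=0$ the sum is zero. Otherwise we draw $\nu$ fresh words $v$ according to Lemma \ref{le:sample} c) and average $Y(T_w)\varphi(v)/Y(v)$. These terms have mean $\varphi(T_w)$ and lie in $[0,PA(w)]$. By Hoeffding's inequality the error exceeds $\delta A(w)/(4N)$ with probability at most
\[
2\exp\big(-\nu\delta^2/(8N^2P^2)\big).
\]
If it does not, then adding $\delta A(w)/(4N)$ gives an estimate as required. In a last stage we sample from $Y$ on all of $\TT$ and estimate $f_{k_0}(\TT)$ up to $\delta Y(\TT)/P\le\delta\tilde D$. Since $|\TT|\le N|E|^N$, a sample size $\nu=(n/\delta)^{O(m)}$ makes the estimates for all stages and all words correct with probability at least $3/4$.

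We compute an estimate only when it is first needed, and then store it. This does not change the distribution of the output. One estimate needs $\varphi$ at $\nu$ words, and each of these values needs only the estimates of earlier stages at the at most $N$ prefixes of that word. Hence at most $(2\nu N)^{k_0(m+1)+1}$ estimates are computed, which gives the operation count. By \eqref{eq:sand} and $e^{-\delta}D\le\tilde D\le D$, the output lies between $(1-4\delta)D$ and $(1+2\delta)D$ for $\delta\le1/4$. We run the procedure with $\delta/12$ in place of $\delta$ and divide the output by $1-\delta/3$. The median of polynomially many repetitions has failure probability at most $2^{-n}/(|\TT|+1)$.

b) For a word $w$ of positive probability put $D_w:=\sum_xF_r(wx)$, now with the original quantities. Up to the factor $\sum_\theta p_\theta(w)$, this is the minimal regret for the horizon $N-|w|$, the posterior given $w$ and the DARA utility $U_{|w|}$. We apply a) with the same random numbers for all $w$. With probability at least $1-2^{-n}$, the estimate $\hat D$ is correct and $D_w\le\hat D_w\le(1+\delta)D_w$ for all $w$. Let $\tau$ accept at $w$ if and only if $A(w)\le r(w)+\hat D_w$.

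We claim that the regret which this rule collects in $T_w$ after reaching $w$ is at most $(1+\delta)F_r(w)$. If it accepts, then $A(w)\le(1+\delta)\min\{A(w),r(w)+D_w\}$. If it rejects, then $F_r(w)=r(w)+D_w$ and the claim follows by backward induction. Summing over the words of length one completes the proof.
\end{proof}

A relative error in the regret translates into an error in money, however steep the utility function is. This gives our main result for problem \eqref{eq:J}, with no restriction on the number of different offers.

\begin{theorem}\label{th:main}
Let $E\subset[0,R]$, $\Theta$ and $N$ be finite, let $c\ge0$ and $\varepsilon\in(0,1)$, and let $U$ be a DARA utility. With $(n/\varepsilon)^{O(\varepsilon^{-6})}$ operations, where the implied constant is absolute, and with probability at least $1-2^{-n}$ one obtains the following.
\begin{itemize}
\item[a)] A stopping time $\tau$ with $\EE\,U(X_\tau-c\tau+\varepsilon R)\ge J$.
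\item[b)] If $U$ is linear or $U(x)=\frac1\gamma e^{\gamma x}$ with $\gamma<0$, also a number $\hat x$ with $|\hat x-x^*|\le\varepsilon R$. In this case $\rho_U(X_\tau-c\tau)\ge x^*-\varepsilon R$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\delta:=\varepsilon/2$ and divide $[0,R]$ into $\lceil1/\delta\rceil$ intervals of equal length. Let $g(x)$ be the largest offer in the interval of $x$, so that $x\le g(x)\le x+\delta R$. We apply Theorem \ref{th:regret}. Let $v:=U^{-1}(I-D)$ be the optimal certainty equivalent for the rewards $g$. Then $v\ge x^*\ge-c$, since one may accept the first offer. Hence $I\le U(R-c)\le U(v+R)$. Concavity gives $D\le RU'(v)$ and therefore
\begin{equation}\label{eq:money}
I-(1+\delta)D\ge U(v)-\delta RU'(v)\ge U(v-\delta R).
\end{equation}
Thus $\rho_U(g(X_\tau)-c\tau)\ge v-\delta R$, and \eqref{eq:dara} implies
\[
\rho_U(X_\tau-c\tau+2\delta R)\ge\rho_U(g(X_\tau)-c\tau+\delta R)\ge v\ge x^*.
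\]
This is a). In case b) the certainty equivalent is translation invariant, which gives the last assertion and $v\le x^*+\delta R$. By \eqref{eq:money} the number $\hat x:=U^{-1}(I-\hat D)$ lies in $[v-\delta R,v]$.
\end{proof}

\begin{remark}
If the data and the required values of $U$ are rational and part of the input, then for fixed $\varepsilon$ the computation of $\hat D$ and $\tau$ is also polynomial in the bit model. Each of the boundedly many sweeps and stages increases the length of the numbers only polynomially, and polynomially many random bits simulate each draw up to an exponentially small error.
\end{remark}

\subsection{Influence of the Accuracy on the Running Time}
From now on $U(x)=-2^{-x}$ unless stated otherwise. This is an exponential utility in a suitable unit of money. We call $\EE2^{-Z}$ the {\em loss} of a reward $Z$, so that $\rho_U(Z)$ is minus its binary logarithm. The next theorem shows that no randomized algorithm approximates $x^*$ up to $\varepsilon R$ in time polynomial in the input length and $1/\varepsilon$, unless $\mathrm{NP}\subset\mathrm{BPP}$.

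\begin{theorem}\label{th:np}
Fix $\zeta\in(0,1)$ and an integer $c\ge0$. For $U(x)=-2^{-x}$ it is NP-hard to approximate $x^*$ up to $R^{1-\zeta}$. This holds with integer offers, with $R$ and $N$ in unary, with probabilities in binary, and with $q(x|\theta)$ totally positive of order two ($MTP_2$).
\end{theorem}

\begin{proof}
We reduce from the question whether a graph with vertices $1,\ldots,d$ and edges $e_1,\ldots,e_p$, $p\ge1$, has an independent set of size $k\le d$. We may assume that $L:=d+p$ is large. For $i\le d$ put
\begin{align*}
\chi_j(i)&:=1, & \beta_j&:=k && (1\le j\le d),\\
\chi_{d+l}(i)&:=1_{[i\in e_l]}-2l, & \beta_{d+l}&:=1-2lk && (1\le l\le p),
\end{align*}
and let $\chi_j(i):=0$ for $d<i\le L$. Then $\chi_j(i)$ is decreasing in $j$, $|\chi_j(i)|\le2L$ and $|\beta_j|\le2L^2$. Consider for $z\in\{0,1\}^L$ the system
\begin{equation}\label{eq:sys}
\sum_{i\le j}z_i\chi_j(i)\le\beta_j,\qquad j=1,\ldots,L.
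\end{equation}
The first $d$ inequalities say that $\sum_{i\le d}z_i\le k$. The others read $2l(k-\sum_{i\le d}z_i)+\sum_{i\in e_l}z_i\le1$. So \eqref{eq:sys} is solvable if and only if the independent set exists.

Put $C:=8L^5$ and $s_j:=5L^2(L+1-j)$. For {\em letters} $(i,z)\in\{1,\ldots,L\}\times\{0,1\}$ define
\begin{align*}
\lambda((i,z),j)&:=2C(i-j)^++is_j+z\chi_j(i)\ \ge\ 2C(i-j)^++1,\\
\Gamma_j&:=C(j-1)+s_j\,j(j+1)/2+\beta_j\ \in\ \big(C(j-1),Cj\big).
\end{align*}
A word $w=(i_1,z_1)\ldots(i_t,z_t)$ with $t\le L$ and $i_t=j$ has the integer {\em excess}
\[
e(w):=\min_{1\le l\le L}\Big\{C(l-1)+\sum_{s\le t}\lambda((i_s,z_s),l)\Big\}-\Gamma_j .
\]
We call $w$ {\em admissible} if all its prefixes have excess at most zero. For $l\ne j$ the expression in braces is at least $Cj$. Hence $e(w)\le0$ if and only if all $i_s\le j$ and
\[
s_j\sum_{s\le t}i_s+\sum_{s\le t}z_s\chi_j(i_s)\le s_j\,j(j+1)/2+\beta_j.
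\]
Since $s_j>4L^2$, this forces $\sum_{s\le t}i_s\le j(j+1)/2$. By induction an admissible word satisfies $i_t\ge t$ for all $t$. If its length is $L$, it follows that $i_t=t$ for all $t$. Thus admissible words of length $L$ correspond exactly to the solutions of \eqref{eq:sys}.

Let $\kappa:=L^{\lceil7/\zeta\rceil}$, $N:=L$ and $\Theta:=\{1,\ldots,L\}$. The letter $(i,z)$ is an offer of value $-\kappa\Gamma_i-z$, and
\[
q((i,z)|j):=2^{-c-\kappa\lambda((i,z),j)},\qquad Q_0(j):=2^{-\kappa C(j-1)}/Z_0,
\]
where $Z_0\in[1,2]$ normalizes. The remaining probability goes to a top offer of value $\kappa+c$. The offers lie in an interval of length $R=O(\kappa L^6)$. Shifting them into $[0,R]$ only shifts $x^*$, so we ignore this. Stopping after a word $w$ of letters contributes an amount between $\frac12\,2^{-\kappa e(w)}$ and $2L\,2^{-\kappa e(w)}$ to the loss.

If there is an admissible word of length $L$, then every rule stops at one of its prefixes. The loss is at least $1/2$ and $x^*\le1$. If there is none, we stop at the top offer or at the first prefix with positive excess. There are at most $2(2L)^L$ words, so the loss is at most
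\[
4L(2L)^L2^{-\kappa}+2^{-\kappa}\sum_{t\ge0}(2L\,2^{-\kappa})^t\le2^{-\kappa/2}.
\]
Hence $x^*\ge\kappa/2$. Since $R^{1-\zeta}=O(\kappa/L)$, the approximation distinguishes the two cases.

It remains to check $MTP_2$. In decreasing order the offers are the top offer, $(1,0)$, $(1,1)$, $(2,0)$ and so on. The successive increments of $\lambda(\cdot,j)$ are $\chi_j(i)$ and $2C1_{[j\le i]}+s_j-\chi_j(i)$. They are decreasing in $j$, and so is $\lambda((1,0),j)=s_j$. In particular the probability of every letter increases with $j$ and that of the top offer decreases. Thus the likelihood ratio of each offer to the next higher one is increasing in $j$. This is $MTP_2$ for the reversed order on $\Theta$.
\end{proof}

\begin{remark}
The error in Theorem \ref{th:main} a) has to be expressed as a subsidy, because part b) does not extend to all DARA utilities unless $\mathrm{NP}\subset\mathrm{BPP}$. In the construction above take $c=0$, raise the top offer to $x_0:=\kappa CL^2$, and continue $-2^{-x}$ linearly beyond $\kappa/2$. In the first case $J\le-\frac12+x_02^{-\kappa/2}$, so $x^*\le2$. In the second case
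\[
J\ge U(x_0)-\big(2L+4L(2L)^L\big)2^{-\kappa}\ge U(x_0-1).
\]
Since $x_0/R\to1$, it is NP-hard to find $x^*$ up to $R/3$ when the DARA utility is part of the input.
\end{remark}

\begin{remark}
Take $c=0$ and a fixed rational $a>0$, and replace each offer $x$ by a close rational approximation of $2^{x/a}$. For $U(x)=-x^{-a}$ the losses above change at most by a factor two. So for every rational constant relative risk aversion greater than one it is NP-hard to approximate $x^*$ within any constant factor. For $U(x)=x^a$ with $0<a\le1$, in contrast, the scheme of \cite{aa} applies to the transformed offers.
\end{remark}

\section{Hidden Markov Chains with Finite and Infinite Time Horizon}\label{sec:hmm}
We now consider the general model of \cite[Sections 3 and 5]{br}. Let $(X_t,Y_t)$ be a Markov chain on a finite set $E_X\times E_Y$ with rational transition probabilities $q(x',y'|x,y)$. Only $(X_t)$ is observed, $X_0$ is given and $Y_0$ has a rational distribution $Q_0$. Each period costs one unit, and the stopping reward is $g:E_X\to\{0,\ldots,M\}$ with $M$ in unary. With $U(x)=-2^{-x}$ let
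\[
v_N:=\sup_{0\le\tau\le N}\rho_U\big(g(X_\tau)-\tau\big)\in[0,M].
\]
For $N=\infty$ the supremum is over almost surely finite stopping times. The guess $M/2$ has error at most $M/2$, and it is hard to do substantially better.

\begin{theorem}\label{th:hmm}
\begin{itemize}
\item[a)] Fix $\zeta\in(0,1)$. Distinguishing $v_N=0$ from $v_N\ge M-M^\zeta$ is NP-hard for $N$ in unary and PSPACE-hard for $N=\infty$. This holds with three observations and with $g$ taking only the values $0$ and $M$.
\item[b)] The value $v_\infty$ can be computed up to an error $\varepsilon$ in space polynomial in the input length and $1/\varepsilon$. In particular the problem in a) is PSPACE-complete for $N=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Consider a deterministic machine with $d$ one-bit cells, $d$ a power of two. Its control state determines which cell is read. The bit which is read then determines the bit written into that cell and the next control state. Suppose that for every initial content the machine accepts or rejects within $T$ moves. Deciding whether some initial content is accepted is NP-hard for $T$ in unary and PSPACE-hard for $T$ in binary. This is the usual encoding of Turing machines, with the head position as part of the control state.

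As in \cite{ko}, each cell is checked by its own automaton. The hidden chain picks a cell $j$ uniformly at random. It stores $j$, the content of cell $j$ (initially `unread'), the control state and its position in the following schedule. The observations are $0,1,\star$, with $X_0=0$, $g(\star)=M$ and $g(0)=g(1)=0$. All unassigned probability goes to $\star$, which is absorbing.
\begin{itemize}
\item[1.] {\em Start.} For $\log_2d$ steps emit $0$ with probability one.
\item[2.] {\em Move.} Emit each bit with probability $1/2$ and process it as the bit read by the machine. However, if cell $j$ is read, a bit which contradicts the stored content has probability zero.
\item[3.] {\em Audits.} For $i=1,\ldots,d$ spend $2M$ steps on audit $i$. If $j=i$, emit $0$ with probability $1/2$ in each step. If $j\ne i$, emit $0$ with probability $1/4$ in each of the first $M$ steps and with probability one in the last $M$ steps.
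\item[4.] If the machine has accepted, emit $0$ forever. If it has rejected, emit $\star$. Otherwise return to 2.
\end{itemize}
For a word $w$ without $\star$ put $b_j(w):=2^{|w|}\PP(w\text{ is observed and }j\text{ was picked})$. Stopping at $w$ contributes $\sum_jb_j(w)$ to the loss. We always have $b_j\le1$, with equality after the start. A move leaves $b_j$ unchanged unless it contradicts cell $j$, in which case $b_j$ becomes zero. During audit $i$ the weight $b_i$ is constant, while the other weights fall by the factor $2^{-M}$ and then recover.

Suppose that some computation accepts. Its infinite observation sequence has positive probability, and $\sum_jb_j\ge1$ on all its prefixes, including the empty one. Every admissible rule stops at one of them, so its loss is at least one. Hence $v_N=0$ for all $N\le\infty$.

Suppose that all computations reject. We stop at $\star$, or in the middle of audit $i$ if $b_i=0$. This rule stops by time $N_0:=\log_2d+T(2dM+1)+1$. Every word without $\star$ which it reaches follows one of the $2^d$ computations, except possibly in its last move. So there are at most $2^d(N_0+1)^2$ such words. Each contributes at most $2d\,2^{-M}$ to the loss, either by a stop there or by a subsequent $\star$. Hence
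\[
v_\infty\ge v_{N_0}\ge M-O(d+\log T+\log M).
\]
We take for $M$ a sufficiently large fixed power of the input length. If $T$ is in unary, then $N_0$ is polynomial.

b) We may assume that $M\ge1$ and that $1/\varepsilon$ is an integer. It suffices to compute the minimal loss, which lies in $[2^{-M},1]$, up to a factor $e^{O(\varepsilon)}$.

{\em Reduction to a finite graph.} If $\tau$ has loss at most one, then $\sum_{t\ge0}2^t\PP(\tau>t)\le\EE2^\tau\le2^M$. With $T:=4^M/\varepsilon$ there is thus a $t<T$ for which passing to $\tau\wedge t$ adds at most $\varepsilon2^{-M}$ to the loss. So we may use the horizon $T$. Consider nodes $(t,x,b)$ with $b\in\RR_+^{E_Y}\setminus\{0\}$ and root $(0,X_0,Q_0)$. For $t<T$ the children are the $(t+1,x',b')$ with
\[
b'(y')=2\sum_yb(y)q(x',y'|x,y),\qquad b'\ne0.
\]
Write $|b|:=\sum_yb(y)$, and let $\Sigma V$ be the sum of a function $V$ over the children. For $s\in[0,1]$ put $G^s:=2^{-sg(x)}|b|$. The minimal loss solves $W=\min\{G^1,\Sigma W\}$, with $W=G^1$ at $t=T$. It is increasing and positively homogeneous in $b$. We round all coordinates up to floating point numbers with relative error at most $\varepsilon/T$. This costs a factor $e^{O(\varepsilon)}$, and every node now has a description of polynomial length.

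{\em Smoothing.} Let $\beta:=4+\lceil\ln(T+1)/\varepsilon\rceil$ and $\eta:=1/\beta$. Define $W^s$ by
\[
(W^s)^{-\beta}=(G^s)^{-\beta}+(\Sigma W^s)^{-\beta},
\]
with $W^s=G^s$ at $t=T$. Backward induction gives $W^{-\beta}\le(W^1)^{-\beta}\le(T+1-t)W^{-\beta}$, hence $W^1\le W\le e^\varepsilon W^1$. Since $\Sigma|b|\ge2|b|$ and $1+2^{-\beta}e^{1/8}\le e^{1/8}$, it also gives $W^0\le|b|\le e^{\eta/8}W^0$. Increasing $s$ by $\eta/(8M)$ decreases $W^s$ by a factor of at most $e^{\eta/8}$. We can therefore pass from $s=0$ to $s=1$ in $8M\beta$ steps, provided that we can improve any $V$ with $W^s\le V\le e^{\eta/4}W^s$ to a function between $W^s$ and $e^{\eta/8}W^s$.

{\em Improvement.} We use one step of policy iteration, that is, of Newton's method \cite{pb}. See \cite{cfl} for policy iteration in a related smoothed stopping problem. Write $G:=G^s$. For $t<T$ define $p$ and $p_*$ by
\[
\frac p{1-p}=\Big(\frac{\Sigma V}G\Big)^\beta,\qquad\frac{p_*}{1-p_*}=\Big(\frac{\Sigma W^s}G\Big)^\beta,
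\]
and let $\omega\in[1,e^{1/4}]$ be the ratio of these odds. Let $V'$ solve the linear recursion
\[
V'=p^{1+\eta}G+(1-p)^{1+\eta}\Sigma V',
\]
with $V'=G$ at $t=T$. Since $W^s=p_*^\eta G=(1-p_*)^\eta\Sigma W^s$, we have
\[
V'-W^s=h+(1-p)^{1+\eta}\Sigma(V'-W^s),\qquad
h:=W^s\Big[\frac{p^{1+\eta}}{p_*^\eta}+\frac{(1-p)^{1+\eta}}{(1-p_*)^\eta}-1\Big].
\]
Jensen's inequality gives $h\ge0$. From $u^\eta\le1+\eta(u-1)$ and $p_*\le p$ we obtain
\[
h\le\eta W^s\frac{(p-p_*)^2}{p_*(1-p_*)}=\eta W^sp(1-p)\frac{(\omega-1)^2}\omega\le\frac\eta{15}\,p^{1+\eta}G .
\]
By backward induction $0\le V'-W^s\le\frac\eta{15}V'$, so $W^s\le V'\le e^{\eta/14}W^s$. It thus suffices to approximate $V'$ from above within the factor $e^{\eta/20}$.

{\em Space.} The value of $V'$ at a node is a sum over paths of products of at most $T+1$ nonnegative coefficients. As in \cite{sa} we evaluate it by repeated squaring with recursion depth $O(\log T)$, recomputing matrix entries when they are needed. No subtraction is necessary, so floating point numbers of a fixed polynomial length give the required precision. This takes polynomial space in addition to the space for one evaluation of $V$. Nesting the $8M\beta$ steps therefore takes polynomial space.
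\end{proof}

\section{Conclusion}
In the finite Bayesian house selling problem, a DARA seller can achieve any fixed monetary accuracy $\varepsilon R$ in polynomial time, regardless of how risk averse she is. The exponent of our scheme is large, and we do not claim that it is practical. For exponential utility, polynomial dependence on $1/\varepsilon$ is impossible for the reservation level under standard complexity assumptions, and so is any nontrivial approximation once the hidden parameter moves. It remains open whether the scheme can be made deterministic, and whether it extends to an infinite horizon or to concave utilities without the DARA property.

\begin{thebibliography}{99}
\bibitem{aa}
AmaniHamedani, A., Aouad, A., I\c{s}{\i}k, S., Kesselheim, T. and Saberi, A.: Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829 (2026).
\bibitem{br}
B\"auerle, N. and Rieder, U.: Partially observable risk-sensitive stopping problems in discrete time. arXiv:1703.09509 (2017).
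\bibitem{ch}
Chawla, S., Gergatsouli, E., Teng, Y., Tzamos, C. and Zhang, R.: Pandora's box with correlations: learning and approximation. {\it Proceedings of FOCS} (2020), arXiv:1911.01632.
\bibitem{cfl}
Chee, D., Frikha, N. and Li, L.: A monotone limit approach to entropy-regularized American options. arXiv:2602.18062 (2026).
\bibitem{cg}
Chen, Y. and Goldberg, D.A.: Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227 (2018).
\bibitem{dk}
Darwin, O. and Kiefer, S.: On the sequential probability ratio test in hidden Markov models. arXiv:2207.14088 (2022).
\bibitem{kmrs}
Karlin, A.R., Manasse, M.S., Rudolph, L. and Sleator, D.D.: Competitive snoopy caching. {\it Algorithmica}, {\bfseries 3} (1988) 79-119.
\bibitem{ko}
Kozen, D.: Lower bounds for natural proof systems. {\it Proceedings of FOCS} (1977) 254-266.
\bibitem{ln}
Luby, M. and Nisan, N.: A parallel approximation algorithm for positive linear programming. {\it Proceedings of STOC} (1993) 448-457.
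\bibitem{lgm}
Lusena, C., Goldsmith, J. and Mundhenk, M.: Nonapproximability results for partially observable Markov decision processes. {\it Journal of Artificial Intelligence Research}, {\bfseries 14} (2001) 83-103.
\bibitem{mu}
M\"uller, A.: Expected utility maximization of optimal stopping problems. {\it European Journal of Operational Research}, {\bfseries 122} (2000) 101-114.
\bibitem{pt}
Papadimitriou, C.H. and Tsitsiklis, J.N.: The complexity of Markov decision processes. {\it Mathematics of Operations Research}, {\bfseries 12} (1987) 441-450.
\bibitem{pr}
Pratt, J.W.: Risk aversion in the small and in the large. {\it Econometrica}, {\bfseries 32} (1964) 122-136.
\bibitem{pb}
Puterman, M.L. and Brumelle, S.L.: On the convergence of policy iteration in stationary dynamic programming. {\it Mathematics of Operations Research}, {\bfseries 4} (1979) 60-69.
\bibitem{ro}
Rothschild, M.: Searching for the lowest price when the distribution of prices is unknown. {\it Journal of Political Economy}, {\bfseries 82} (1974) 689-711.
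\bibitem{sa}
Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. {\it Journal of Computer and System Sciences}, {\bfseries 4} (1970) 177-192.
\bibitem{ta}
Tamaki, M.: Optimal selection from a gamma distribution with unknown parameter. {\it Zeitschrift f\"ur Operations Research}, {\bfseries 28} (1984) 47-57.
\end{thebibliography}
\end{document}
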